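# The kernel log-rank test attains the optimal error exponent under covariate-dependent censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel log-rank test of independence between a right-censored survival time and covariates is known to be consistent. We prove that it is optimal on the exponential scale. If the number of Wild Bootstrap replicates grows, however slowly, the type II error decays against every alternative with the largest exponent available to any asymptotically valid test, including tests that know the alternative. The censoring distribution is unknown and may depend on the covariates. The same optimality holds for perturbations of the hazard that shrink more slowly than $n^{-1/2}$. For a fixed number of replicates we find the exact exponent, which is strictly smaller when the covariates have no atoms. Finally, we show that the worst-case size of the Wild Bootstrap test tends to one. A partial likelihood version of the statistic keeps its level at every sample size and attains the entire optimal trade-off between the two error exponents.

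## 1 Introduction

In a survival study, follow-up often ends before the event of interest occurs, and the event time is then right-censored. A basic question is whether this time depends on the covariates recorded for each subject. The question is delicate because the covariates may also affect censoring. The observed times can then depend on the covariates under the null hypothesis, so permuting the covariates does not reproduce the null distribution.

Several omnibus tests are available, based on optimal transport [20], on weighted distance covariance [6], and on survival independence divergences [14]. Fernández, Gretton, Rindt and Sejdinovic [7] introduced the kernel log-rank test, which maximises a weighted log-rank statistic over the unit ball of a reproducing kernel Hilbert space (RKHS). Their main results, Theorems 5.2 and 5.3, show that its Wild Bootstrap implementation has pointwise asymptotic level and has power tending to one. A general asymptotic theory for such statistics was later given in [8]. For two samples, martingale tests [23, 3] are valid at every sample size, and their growth rate can be optimised for a specified alternative. To our knowledge, neither the best possible decay of the type II error nor a test attaining it is known for this independence problem.

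In this paper we strengthen the consistency theorem of [7] to an exact and unimprovable rate, under weaker conditions on the kernel. If $P$ is the law of one observation and $\mathcal P_0$ is the set of null laws, we prove that the type II error of the kernel log-rank test is
$$\exp\Big\{-n\inf_{Q\in\mathcal P_0}\mathrm{KL}(Q\|P)+o(n)\Big\},$$
provided the number of replicates diverges. No valid test has a larger exponent. Optimality of this kind is not automatic: the one-sided Cox score test can have a strictly smaller exponent even when the Cox model is correct. We also treat shrinking alternatives, a fixed number of replicates, and exponentially small levels.

The closest prior work on exponents is that of Zhu, Chen, Chen and Yang [25], who proved that kernel one- and two-sample tests are optimal at a fixed level for uncensored data. The criteria are due to Hodges and Lehmann [10] and Hoeffding [11]; see also [12, 17, 24], and [19] for recent two-sample results on finite alphabets. From this literature we take the strategy of combining Sanov's theorem with a change of measure. Here the null contains an unknown conditional censoring law, the statistic involves ratios over vanishing risk sets, and the bootstrap has large deviations of its own. Our second statistic is a penalised kernel partial likelihood, as in [13]. Its analysis borrows the variational treatment of divergences in [16, 9], the use of partial likelihood ratios as test martingales [23, 3], and Gaussian perturbation from PAC-Bayesian theory [1].

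Section 2 fixes notation and Section 3 defines the tests. Section 4 bounds the power of arbitrary tests. Section 5 contains the main results on the Wild Bootstrap, and Section 6 treats finite-sample level. Proofs are in the appendices.

## 2 Notation

**Survival analysis notation.** The covariate $X$ takes values in a Polish space $\mathcal X$, for example $\mathbb R^d$. Given $X$, the survival time $Z$ and the censoring time $C$ are independent, finite, and have densities on $\mathbb R_+=[0,\infty)$. We observe $n$ independent copies $O_i$ of $O=(T,\Delta,X)$, where $T=\min\{Z,C\}$ and $\Delta=1_{\{Z\le C\}}$. The sample space is $\mathcal O=\mathbb R_+\times\{0,1\}\times\mathcal X$, and the empirical measure is $\widehat R_n$.

Let $\mathcal P$ be the set of all laws on $\mathcal O$ under which $T$ has a density given $X$. It contains the model just described, and $R\ll P\in\mathcal P$ implies $R\in\mathcal P$. Let $\mathcal P_0$ be the set of laws generated by the model when $Z\perp X$, or equivalently when $Z\perp(C,X)$.

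For any law $R$ on $\mathcal O$, put $S_R(t)=R(T\ge t)$, and let $R_t$ be the law of $X$ given $T\ge t$. This is defined at $t=T$ for $R$-almost every observation. Set
$$\nu^R(dt)=R(T\in dt,\Delta=1),\quad \nu_1^R(dt,dx)=R(T\in dt,\Delta=1,X\in dx),\quad \nu_0^R(dt,dx)=\nu^R(dt)R_t(dx).$$
Both $\nu_0^R$ and $\nu_1^R$ have time marginal $\nu^R$.

**Divergences and errors.** We write $\mathrm{KL}(\sigma\|\pi)=\int\log(d\sigma/d\pi)\,d\sigma$, with value $\infty$ unless $\sigma\ll\pi$, and
$$I(R)=\mathrm{KL}(\nu_1^R\|\nu_0^R).$$
We have $I=0$ on $\mathcal P_0$. Under Assumption 3.2 of [7], which prevents censoring from hiding part of the support of $Z$ given $X$, every alternative has $I(P)>0$ [7, Proposition 3.3]. We do not impose that assumption. For a possibly randomised test $\psi_n$, the type II error is $\beta_n(P)=\mathbb E_P(1-\psi_n)$.

**Kernel notation.** Let $\mathfrak K$ be a positive-definite kernel on $\mathbb R_+\times\mathcal X$, with RKHS $\mathcal H$, norm $\|\cdot\|$, and feature map $\phi(t,x)=\mathfrak K((t,x),\cdot)$. The following holds throughout.

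**Assumption 2.1.** The kernel is continuous and $\|\phi\|^2\le\kappa$ for some $\kappa\in(0,\infty)$. If a finite signed measure $\sigma$ on $\mathbb R_+\times\mathcal X$ has zero time marginal and $\int\phi\,d\sigma=0$, then $\sigma=0$.

In particular, $\mathcal H$ is separable. The kernels in Theorem 5.3 of [7] are products of $c_0$-universal kernels [21]. Such products embed all finite signed measures injectively [22], so they satisfy Assumption 2.1. We require neither product form nor translation invariance.

## 3 Construction of the tests

**Log-rank formulation.** For a bounded weight $\omega(t,x)$, define the log-rank functional and its variance by
$$\mathrm{LR}_R(\omega)=\int\omega\,d(\nu_1^R-\nu_0^R),\qquad \sigma_R^2(\omega)=\int\operatorname{Var}_{R_t}\big(\omega(t,\cdot)\big)\,\nu^R(dt).$$
Define also
$$\xi_R(t,\delta,x)=\delta\Big(\phi(t,x)-\int\phi(t,y)R_t(dy)\Big),\qquad D(R)=\int\xi_R\,dR.$$
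Then $\|\xi_R\|\le2\sqrt\kappa$, and $\mathrm{LR}_R(\omega)=\langle\omega,D(R)\rangle$ for $\omega\in\mathcal H$. By Assumption 2.1,
$$D(R)=0\iff I(R)=0.\tag{1}$$
A subscript $n$ means that $R=\widehat R_n$, and we abbreviate $\xi_{ni}=\xi_{\widehat R_n}(O_i)$. The statistic of [7] and its Wild Bootstrap version are the squares of
$$\Psi_n=\sup_{\|\omega\|\le1}\mathrm{LR}_n(\omega)=\Big\|\frac1n\sum_i\xi_{ni}\Big\|,\qquad \Psi_n^W=\Big\|\frac1n\sum_iW_i\xi_{ni}\Big\|,$$
where the $W_i$ are independent Rademacher signs.

For $1\le k\le M$, the *$(M,k)$ Wild Bootstrap test* draws $M$ replicates of $\Psi_n^W$ and rejects if $\Psi_n$ strictly exceeds the $k$-th largest. The choice $k=\lfloor\alpha M\rfloor+1$ gives Algorithm 1 of [7].

**Partial likelihood formulation.** Put
$$\ell_R(\omega)=\int\omega\,d\nu_1^R-\int\log\Big(\int e^{\omega(t,x)}R_t(dx)\Big)\nu^R(dt).$$
Thus $n\ell_n(\omega)$ is Cox's log partial likelihood ratio [2] for the relative hazard $e^{\omega}$. Expanding the logarithm gives
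$$\ell_R(\theta\omega)=\theta\,\mathrm{LR}_R(\omega)-\tfrac12\theta^2\sigma_R^2(\omega)+O(|\theta|^3),\tag{2}$$
with a constant depending only on $\sup|\omega|$. Our second statistic is
$$\Phi_n=\sup_{\omega\in\mathcal H}\Big\{\ell_n(\omega)-2\sqrt{\kappa/n}\,\|\omega\|\Big\}.$$
This is a concave maximisation, and it can be restricted to the span of the $\phi(T_i,X_j)$. It extends the kernel log-rank statistic in the following sense.

**Proposition 3.1.** We have $\Phi_n>0$ if and only if $\Psi_n>2\sqrt{\kappa/n}$. Moreover, $\Phi_n\ge(\Psi_n-2\sqrt{\kappa/n})_+^2/(2\kappa)$.

## 4 Asymptotic Analysis

**Power under fixed alternatives.** For $P\in\mathcal P$ and $r\in[0,\infty)$, define
$$\mathcal E_P(r)=\inf\{\mathrm{KL}(R\|P):R\in\mathcal P,\ I(R)\le r\}\in[0,\infty],\qquad \mathcal E_P=\mathcal E_P(0).$$
The next theorem bounds the exponent of every test. Its conditions on the level are only pointwise, and the tests may depend on $P$.

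**Theorem 4.1.** Let $P\in\mathcal P$. Then $\mathcal E_P=\inf_{Q\in\mathcal P_0}\mathrm{KL}(Q\|P)$, and the following hold for any tests $\psi_n$.

1. If $\limsup_n\mathbb E_Q\psi_n<1$ for each $Q\in\mathcal P_0$, then $\limsup_n-\frac1n\log\beta_n(P)\le\mathcal E_P$.
2. If $r>0$ and $\limsup_n\frac1n\log\mathbb E_Q\psi_n\le-r$ for each $Q\in\mathcal P_0$, then $\limsup_n-\frac1n\log\beta_n(P)\le\mathcal E_P(r)$.

**Power under shrinking alternatives.** Fix $Q\in\mathcal P_0$, and let $a(t)$ be the hazard of $Z$. Let $\omega$ be bounded and continuous, not necessarily in $\mathcal H$, with $\sigma_Q^2(\omega)>0$. Put $\bar\omega(t)=\int\omega(t,x)Q_t(dx)$, with $\bar\omega(t)=0$ if $S_Q(t)=0$. Define $P_n$ by keeping the law of $(C,X)$ and changing the conditional hazard of $Z$ to
$$a(t)\exp\{\theta_n(\omega(t,x)-\bar\omega(t))\},\qquad 0<\theta_n\to0,\quad n\theta_n^2\to\infty.\tag{3}$$
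This is the model from which the weighted log-rank statistic is derived in [7], with the weight centred.

**Proposition 4.2.** Under (3), any tests with $\limsup_n\mathbb E_Q\psi_n<1$ satisfy
$$\limsup_n-\frac{\log\beta_n(P_n)}{n\theta_n^2}\le\frac{\sigma_Q^2(\omega)}2.$$

## 5 Wild Bootstrap

Our first main result says that the kernel log-rank test attains the bound in Theorem 4.1(1) for all alternatives at once.

**Theorem 5.1.** Let $M_n\to\infty$ and $k_n/M_n\to\alpha\in(0,1)$. The $(M_n,k_n)$ Wild Bootstrap test has the following properties.

1. For every $Q\in\mathcal P_0$, $\limsup_n\mathbb E_Q\psi_n\le\alpha$.
2. For every $P\in\mathcal P$,
$$\lim_{n\to\infty}-\frac1n\log\beta_n(P)=\mathcal E_P=\inf_{Q\in\mathcal P_0}\mathrm{KL}(Q\|P).$$
This number is positive if and only if $I(P)>0$.

The exponent is the same for all kernels satisfying Assumption 2.1. Our second main result shows that the test also attains the bound of Proposition 4.2. On this scale, it matches the Neyman–Pearson test of $Q$ against $P_n$ without knowing the weight, the baseline hazard or the censoring law.

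**Theorem 5.2.** Under (3), the test of Theorem 5.1 satisfies
$$\log\beta_n(P_n)=-\tfrac12n\theta_n^2\,\sigma_Q^2(\omega)\,(1+o(1)).$$

**A fixed number of replicates.** Theorem 5.3 of [7] keeps $M$ fixed. An error can then be caused by atypical signs as well as by atypical data. Let $h(u)=\frac{1+u}2\log(1+u)+\frac{1-u}2\log(1-u)$, the divergence of a sign with mean $u$ from a fair sign. Define
$$J(R)=\inf\Big\{\int h(u)\,dR:\ u:\mathcal O\to[-1,1]\text{ measurable},\ \Big\|\int u\,\xi_R\,dR\Big\|\ge\|D(R)\|\Big\}.$$

**Theorem 5.3.** Fix $1\le k\le M$, and let $P\in\mathcal P$ have $I(P)>0$. The $(M,k)$ Wild Bootstrap test satisfies
$$\lim_{n\to\infty}-\frac1n\log\beta_n(P)=\mathcal E_{P,k}:=\inf_{R\in\mathcal P}\{\mathrm{KL}(R\|P)+kJ(R)\}.$$
We have $\mathcal E_{P,k}>0$, and $\mathcal E_{P,k}\uparrow\mathcal E_P$ as $k\to\infty$. If the law of $X$ has no atoms, then $\mathcal E_{P,k}<\mathcal E_P$ for every $k$.

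**Comparison with existing tests.** A test tailored to the true model need not attain $\mathcal E_P$.

**Example 5.4 (Cox proportional hazards model).** Let $\mathcal X\subset\mathbb R^d$ be compact, let $\omega(t,x)=b^\top x$, and suppose that $b^\top X$ has at least three support points. Let $P^\mu$ have failure hazard $\rho(x)=e^{b^\top x}$ and constant censoring hazard $\mu\ge0$, where $\mu=0$ means no censoring. Then
$$\mathcal E_{P^0}=-\log\max_{c>0}\mathbb E\big[c\rho(X)e^{1-c\rho(X)}\big].$$
For all sufficiently small $\mu$, every test that accepts whenever $\mathrm{LR}_n(\omega)\le0$ has an exponent strictly below $\mathcal E_{P^\mu}$. This includes the one-sided Cox score test in the true direction $b$ at any level below $1/2$. Its type II error is therefore exponentially larger than that of the test in Theorem 5.1.

## 6 Finite-sample level

It is stressed in [7] that the level guarantee proved there is pointwise. It cannot be made uniform, even if the censored fraction tends to zero.

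**Proposition 6.1.** Suppose that $\mathcal X$ has at least two points and $\inf_nk_n/M_n>0$. Then the $(M_n,k_n)$ Wild Bootstrap test satisfies $\sup_{Q\in\mathcal P_0}\mathbb E_Q\psi_n\to1$.

The statistic $\Phi_n$ has uniform level and loses nothing in the exponent. It also remains optimal at exponentially small levels.

**Theorem 6.2.** Let $\psi_n$ reject when $n\Phi_n>\log(5/\alpha_n)$, where $\alpha_n>0$ and $\sup_n\alpha_n<1$.

1. For every $n$, $\sup_{Q\in\mathcal P_0}\mathbb E_Q\psi_n\le\alpha_n$.
2. If $-\frac1n\log\alpha_n\to r\in[0,\infty)$, then $-\frac1n\log\beta_n(P)\to\mathcal E_P(r)$ for every $P\in\mathcal P$.
3. If $\alpha_n$ is constant, the conclusion of Theorem 5.2 holds for $\psi_n$.

Together with Theorem 4.1, this identifies $r\mapsto\mathcal E_P(r)$ as the optimal trade-off between the two error exponents. The single $p$-value $\min\{1,5e^{-n\Phi_n}\}$ attains it for every $P$ and every $r$.

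## 7 Conclusions

On the logarithmic scale of the type II error, the kernel log-rank test pays nothing for being an omnibus test, provided the number of bootstrap replicates grows. Its partial likelihood version has the same property together with finite-sample level. These results do not rank kernels or tests at contiguous alternatives or in small samples, where the threshold of Theorem 6.2 may be conservative. We have not studied those questions numerically.

## A Preliminary results

Spaces of measures carry the weak topology. Let $\pi$ be a law on a Polish space, and let $\widehat\pi_n$ be the empirical measure of $n$ independent draws. Recall that $\widehat\pi_n\to\pi$ almost surely.

**Sanov's theorem** [4, Theorem 6.2.10; 5, Lemma 1.4.3]. For closed $F$,
$$\limsup_n\tfrac1n\log\mathbb P(\widehat\pi_n\in F)\le-\inf_{\sigma\in F}\mathrm{KL}(\sigma\|\pi).$$
The sets $\{\sigma:\mathrm{KL}(\sigma\|\pi)\le c\}$ are compact for $c<\infty$, and $\mathrm{KL}$ is jointly convex and lower semicontinuous.

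**Gibbs' variational formula** [5, Section 1.4]. For a law $\sigma$ and $f\in L^1(\sigma)$, we have $\log\int e^f d\pi\ge\int f\,d\sigma-\mathrm{KL}(\sigma\|\pi)$. For bounded $f$, equality holds when $d\sigma\propto e^fd\pi$.

**Rademacher sums** [18, Theorem 3.5]. If $v_1,\dots,v_n\in\mathcal H$ have norms at most $c$, then $\mathbb P(\|\sum_iW_iv_i\|\ge s)\le2e^{-s^2/(2nc^2)}$.

**Martingale central limit theorem** [15]. Suppose a real martingale difference array satisfies $|X_{ni}|\le c/\sqrt n$ for $i\le n$, and $\sum_iX_{ni}^2\to s^2$ in probability. Then $\sum_iX_{ni}\to N(0,s^2)$ in distribution. (For $s=0$ this follows from second moments.)

## B Auxiliary results

The following lemmas are proved in Appendix D.

**Lemma B.1 (continuity).** Let $f$ be a bounded continuous map from $\mathbb R_+\times\mathcal X$ to a separable Hilbert space. Let $B$ be the closed convex hull of its range, and put $m_R(t)=\int f(t,x)R_t(dx)$. Let $\mathcal Y=\mathcal O\times\{-1,1\}^k$ with $k\ge0$, and let $g$ be a bounded continuous map from $\mathcal Y\times B$ to a separable Hilbert space. For a law $\pi$ on $\mathcal Y$ with $\mathcal O$-marginal $R$, the functional
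$$\pi\mapsto\int g(y,m_R(t))\,\pi(dy)$$
is continuous at every $\pi$ for which $R\in\mathcal P$. Here $t$ is the time coordinate of $y$.

In particular, $D(R)$ is continuous at each point of $\mathcal P$. So are $\mathrm{LR}_R(\omega)$, $\sigma_R^2(\omega)$ and $\ell_R(\omega)$, for bounded continuous $\omega$.

**Lemma B.2 (upper bound).** Let $g_1,g_2,\dots$ be real functionals of laws on a Polish space, continuous at every $\sigma\ll\pi$, with $g_j(\widehat\pi_n)$ measurable. Put $c=\inf\{\mathrm{KL}(\sigma\|\pi):g_j(\sigma)\le0\text{ for all }j\}$. The infimum is attained if it is finite, and
$$\lim_{m\to\infty}\limsup_n\frac1n\log\mathbb P\Big(\max_{j\le m}g_j(\widehat\pi_n)\le\frac1m\Big)\le-c.$$

**Lemma B.3 (change of measure).** If $0\le f_n\le1$ and $\liminf_n\int f_n\,d\sigma^{\otimes n}>0$, then $\liminf_n\frac1n\log\int f_n\,d\pi^{\otimes n}\ge-\mathrm{KL}(\sigma\|\pi)$. The same holds along any subsequence.

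The next lemma is the standard property of the partial likelihood [2]. List the subjects in increasing order of $T_i$. Let $\mathcal G_j$ be generated by all covariates, the labels of the first $j-1$ subjects, and the times and indicators of the first $j$ subjects.

**Lemma B.4 (risk sets).** Suppose the failure hazard is $a(t)e^{b(t,x)}$ with $b$ bounded. Given $\mathcal G_j$, if the $j$-th subject fails at time $t$, its label has probabilities proportional to $e^{b(t,X_i)}$ on the risk set. Consequently, for every bounded measurable $v$,
$$\mathbb E\exp\{n\ell_n(b+v)-n\ell_n(b)\}=1.$$

**Lemma B.5 (degenerate risk sets).** If $\xi_R(t,1,x)=0$, then $R_t$ is the point mass at $x$. For a sample from $R\in\mathcal P$, almost surely $\xi_R(O_i)=0$ implies $\xi_{ni}=0$.

**Lemma B.6 (approximation by null laws).** Let $P,R\in\mathcal P$ satisfy $\mathrm{KL}(R\|P)<c<\infty$.

1. If $I(R)=0$, some $Q\in\mathcal P_0$ has $\mathrm{KL}(Q\|P)<c$.
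2. If $I(R)\le r$ with $0<r<\infty$, there are $R'\in\mathcal P$ and $Q\in\mathcal P_0$ with $\mathrm{KL}(R'\|Q)<r$ and $\mathrm{KL}(R'\|P)<c$.

**Lemma B.7 (richness of $\mathcal H$).**

1. For $R\in\mathcal P$, $\sup_{\omega\in\mathcal H}\ell_R(\omega)=I(R)$.
2. For $Q\in\mathcal P_0$ and bounded measurable $\omega$, $\inf_{v\in\mathcal H}\sigma_Q^2(\omega-v)=0$.

## C Main proofs

### C.1 Proofs of Section 3

**Proof of Proposition 3.1.** Since $|\omega|\le\sqrt\kappa\|\omega\|$, Hoeffding's lemma and Jensen's inequality give
$$\mathrm{LR}_n(\omega)-\kappa\|\omega\|^2/2\le\ell_n(\omega)\le\mathrm{LR}_n(\omega).$$
Subtract $2\sqrt{\kappa/n}\|\omega\|$ and maximise, using $\sup_{\|\omega\|=s}\mathrm{LR}_n(\omega)=s\Psi_n$. ∎

### C.2 Proofs of Section 4

**Proof of Theorem 4.1.** The formula for $\mathcal E_P$ follows from Lemma B.6(1), since $I=0$ on $\mathcal P_0$. For part 1, apply Lemma B.3 to $1-\psi_n$ with $(\sigma,\pi)=(Q,P)$, and take the infimum over $Q$.

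For part 2, let $\mathcal E_P(r)<c<\infty$, and take $R'$ and $Q$ from Lemma B.6(2). We must have $\mathbb E_{R'}\psi_n\to0$. Otherwise Lemma B.3 would give $\limsup_n\frac1n\log\mathbb E_Q\psi_n\ge-\mathrm{KL}(R'\|Q)>-r$. Now apply Lemma B.3 to $1-\psi_n$ with $(\sigma,\pi)=(R',P)$. The exponent is at most $c$. ∎

**Proof of Proposition 4.2.** Write $\theta=\theta_n$, $u=\omega-\bar\omega$ and $A(t)=\int_0^ta$. The likelihood ratio $L=dP_n/dQ$ of one observation satisfies
$$\log L=\theta\Delta u(T,X)-\int_0^T\big(e^{\theta u(t,X)}-1\big)a(t)\,dt.$$
Hence $|\log L|\le c\,\theta(1+A(T))$ for a constant $c$. Moreover $A(T)\le A(Z)$, which is standard exponential under $Q$. It follows that
$$\mathbb E_Q(\log L)^2=O(\theta^2),\qquad \mathbb E_QL^2=1+\mathbb E_Q(L-1)^2=1+O(\theta^2).\tag{4}$$
For bounded $g$, both $\mathbb E_Q[\Delta g(T,X)]$ and $\mathbb E_Q\int_0^Tg(t,X)a(t)\,dt$ equal $\int g\,d\nu_0^Q$. Therefore
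$$-\mathbb E_Q\log L=\int(e^{\theta u}-1-\theta u)\,d\nu_0^Q=\tfrac12\theta^2\sigma_Q^2(\omega)+O(\theta^3).$$
Fix $\eta>0$. Since $n\theta^2\to\infty$, Chebyshev's inequality shows that
$$\prod_iL(O_i)\ge\exp\{-n\theta^2(\sigma_Q^2(\omega)/2+\eta)\}$$
with $Q$-probability tending to one. Integrate $(1-\psi_n)\prod_iL(O_i)$ over this event, and let $\eta\downarrow0$. ∎

### C.3 Proofs of Section 5

Let $p_n=\mathbb P(\Psi_n^W\ge\Psi_n\mid\text{data})$. Given the data, the $(M,k)$ test accepts with probability $\mathbb P(\mathrm{Bin}(M,p_n)\ge k)$, which lies between $p_n^k$ and $2^Mp_n^k$. The bound for Rademacher sums therefore gives, for every law $P$ and every $\varepsilon>0$,
$$\beta_n(P)\le\mathbb P_P(\Psi_n\le\varepsilon)+2^M\big(2e^{-n\varepsilon^2/(8\kappa)}\big)^k.\tag{5}$$
For $P\in\mathcal P$, Lemma B.2 with every $g_j=\|D\|$, together with (1) and Lemma B.1, gives
$$\lim_{\varepsilon\downarrow0}\limsup_n\frac1n\log\mathbb P_P(\Psi_n\le\varepsilon)\le-\mathcal E_P.\tag{6}$$
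It also shows that the infimum defining $\mathcal E_P(0)$ is attained when finite. In particular, $\mathcal E_P=0$ if and only if $I(P)=0$.

**Proof of Theorem 5.1.** *Part 1.* Fix $Q\in\mathcal P_0$. Let $\Gamma$ be a centred Gaussian element of $\mathcal H$ with the trace-class covariance $\Sigma=\int\xi_Q\otimes\xi_Q\,dQ$. If $\Sigma=0$, Lemma B.5 gives $\Psi_n=0$ almost surely, and the test never rejects. Suppose that $\Sigma\ne0$.

Let $\Pi_m$ project onto the orthogonal complement of the first $m$ vectors of an orthonormal basis. By Lemma B.1, almost surely, for all $v\in\mathcal H$ and all $m$,
$$\frac1n\sum_i\langle v,\xi_{ni}\rangle^2\to\langle v,\Sigma v\rangle,\qquad \frac1n\sum_i\|\Pi_m\xi_{ni}\|^2\to\mathbb E\|\Pi_m\Gamma\|^2.$$
By Lemma B.4, the $\xi_{ni}$, listed in increasing order of $T_i$, are bounded martingale differences. The first limit and the martingale central limit theorem show that the finite-dimensional projections of $n^{-1/2}\sum_i\xi_{ni}$ converge to those of $\Gamma$. The second limit, orthogonality of increments and bounded convergence give
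$$\lim_m\limsup_n\mathbb E\Big\|\Pi_mn^{-1/2}\sum_i\xi_{ni}\Big\|^2=0.$$
Thus $\sqrt n\Psi_n\to\|\Gamma\|$ in distribution. The same argument, applied to $W_i\xi_{ni}$ given the data, shows that the conditional law of $\sqrt n\Psi_n^W$ has this limit almost surely.

The distribution function of $\|\Gamma\|$ is continuous, so $p_n$ converges in distribution to a uniform variable. The fraction of replicates that are at least $\Psi_n$ is $p_n+o_{\mathbb P}(1)$. Hence the rejection probability tends to $\alpha$.

*Part 2.* The last term of (5) equals
$$\exp\big\{-k_n\big(n\varepsilon^2/(8\kappa)-(1+M_n/k_n)\log2\big)\big\}.\tag{7}$$
Since $k_n\to\infty$ and $M_n/k_n$ is bounded, this decays faster than any exponential in $n$. By (6), $\liminf_n-\frac1n\log\beta_n(P)\ge\mathcal E_P$. Part 1 and Theorem 4.1(1) give the reverse inequality. ∎

**Proof of Theorem 5.2.** Write $\theta=\theta_n$ and $s^2=\sigma_Q^2(\omega)$. Fix $\eta>0$. By Lemma B.7(2), choose $v\in\mathcal H$ with $\sigma_Q^2(\omega-v)<\eta$. Let
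$$B_n=\{\sigma_n^2(\omega)-\sigma_n^2(\omega-v)<s^2-2\eta\}.$$
By Lemma B.1, on $B_n$ the empirical measure lies outside a fixed open neighbourhood of $Q$. Sanov's theorem gives $\mathbb P_Q(B_n)\le e^{-cn}$ for some $c>0$ and all large $n$. By Cauchy–Schwarz and (4), $\mathbb P_{P_n}(B_n)\le e^{-cn/2+O(n\theta^2)}$, which is negligible on the scale $n\theta^2$.

On $\{\Psi_n\le\varepsilon\theta\}\setminus B_n$, expansion (2) gives
$$\begin{aligned}\ell_n(\theta\omega-\theta v)-\ell_n(\theta\omega)&=-\theta\,\mathrm{LR}_n(v)+\tfrac12\theta^2\big(\sigma_n^2(\omega)-\sigma_n^2(\omega-v)\big)+O(\theta^3)\\&\ge\theta^2\big(s^2/2-\eta-\varepsilon\|v\|-o(1)\big).\end{aligned}$$
The remainder bound is deterministic. Apply Lemma B.4 under $P_n$ with $b=\theta\omega$, absorbing $e^{-\theta\bar\omega}$ into the baseline hazard. Markov's inequality bounds the probability of this event by $\exp\{-n\theta^2(s^2/2-\eta-\varepsilon\|v\|-o(1))\}$. Letting $\varepsilon\downarrow0$ and then $\eta\downarrow0$,
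$$\lim_{\varepsilon\downarrow0}\limsup_n\frac1{n\theta^2}\log\mathbb P_{P_n}(\Psi_n\le\varepsilon\theta)\le-\frac{s^2}2.\tag{8}$$
Now use (5) with $\varepsilon\theta$ in place of $\varepsilon$. By (7), the logarithm of its last term, divided by $n\theta^2$, tends to $-\infty$. This proves the upper bound on $\beta_n(P_n)$. Proposition 4.2 and Theorem 5.1(1) give the lower bound. ∎

**Proof of Theorem 5.3.** Attach $k$ independent signs $w_1,\dots,w_k$ to each observation, and let $\pi$ be the resulting law on $\mathcal O\times\{-1,1\}^k$. Let $A_n$ be the event that all $k$ corresponding replicates are at least $\Psi_n$. Then $\mathbb P(A_n)=\mathbb Ep_n^k\le\beta_n(P)\le2^M\mathbb P(A_n)$.

*Upper bound on $\mathbb P(A_n)$.* For a law $\sigma$ with $\mathcal O$-marginal $R$, put
$$g_j(\sigma)=\|D(R)\|-\Big\|\int w_j\xi_R\,d\sigma\Big\|,\qquad j\le k.$$
Then $A_n=\{\max_jg_j(\widehat\pi_n)\le0\}$. Suppose all $g_j(\sigma)\le0$. Each $u_j(o)=\mathbb E_\sigma(w_j\mid O=o)$ is then feasible for $J(R)$. By the chain rule and superadditivity of divergence from a product measure,
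$$\mathrm{KL}(\sigma\|\pi)\ge\mathrm{KL}(R\|P)+\sum_j\int h(u_j)\,dR\ge\mathcal E_{P,k}.$$
Lemmas B.1 and B.2 give $\limsup_n\frac1n\log\mathbb P(A_n)\le-\mathcal E_{P,k}$.

*Lower bound on $\mathbb P(A_n)$.* Take $R$ with $\mathrm{KL}(R\|P)<\infty$, and $u$ feasible for $J(R)$. Let $\sigma_u$ draw $O$ from $R$, followed by $k$ conditionally independent signs with mean $u(O)$. Then
$$\mathrm{KL}(\sigma_u\|\pi)=\mathrm{KL}(R\|P)+k\int h(u)\,dR.$$

Suppose first that $|u|=1$ almost everywhere on $N=\{\xi_R\ne0\}$. Replacing $u$ by $1_N$ does not increase this divergence. By Lemma B.5, every nonzero $\xi_{ni}$ then receives only positive signs, so $A_n$ has probability one under $\sigma_u$.

Otherwise there are $\eta>0$ and a set $B\subset\{|u|\le1-\eta\}$ with $\int_B\xi_R\,dR\ne0$. For $0<\varepsilon<\eta$, the parallelogram law shows that one of $u\pm\varepsilon1_B$ satisfies the constraint in $J(R)$ strictly. Under the corresponding law, the probability of $A_n$ tends to one, by Lemma B.1. Its divergence from $\pi$ tends to $\mathrm{KL}(\sigma_u\|\pi)$ as $\varepsilon\downarrow0$.

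In both cases, Lemma B.3 applies. Taking the infimum over $u$ and $R$ proves the formula for the exponent.

*Dependence on $k$.* Since $J(R)=0$ when $D(R)=0$, we have $\mathcal E_{P,k}\le\mathcal E_P$. Given $0<c<\mathcal E_P$, (5) and (6) provide $\varepsilon>0$, independent of $k$, such that $\mathcal E_{P,k}\ge\min\{c,k\varepsilon^2/(8\kappa)\}$. This proves positivity and convergence. Monotonicity is clear.

*Strict inequality.* Taking $R=P$ and $u=1$ gives $\mathcal E_{P,k}\le k\log2$, so we may assume $\mathcal E_P<\infty$. Choose $Q\in\mathcal P$ with $D(Q)=0$ and $\mathrm{KL}(Q\|P)=\mathcal E_P$.

If $Q(\Delta=1)=0$, then $\mathcal E_P\ge-\log q$, where $q=P(\Delta=0)\in(0,1)$. The event $A_n$ occurs whenever all failures receive only positive signs. Thus $\mathbb P(A_n)\ge(q+(1-q)2^{-k})^n$, and $\mathcal E_{P,k}<-\log q$.

Suppose that $Q(\Delta=1)>0$. The laws $Q_t$ have no atoms, so Lemma B.5 gives $\xi_Q\ne0$ almost everywhere on $\{\Delta=1\}$. Choose $B$ with $v=\int_B\xi_Q\,dQ\ne0$. For $0<\varepsilon\le1/2$, put $R=(1-\varepsilon)Q+\varepsilon P$. Convexity gives $\mathrm{KL}(R\|P)\le(1-\varepsilon)\mathcal E_P$.

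The law $R_t$ is a mixture of $Q_t$ and $P_t$, with weight at most $\min\{1,2\varepsilon/S_Q(t)\}$ on $P_t$. Since $S_Q(T)$ is uniform under $Q$,
$$\int\|\xi_R-\xi_Q\|\,dQ\le2\sqrt\kappa\int_0^1\min\{1,2\varepsilon/s\}\,ds=O(\varepsilon\log(1/\varepsilon)).$$
Hence $\|D(R)\|=O(\varepsilon\log(1/\varepsilon))$ and $\int_B\xi_R\,dR\to v$. For small $\varepsilon$, the function $u=2\|D(R)\|\,\|v\|^{-1}1_B$ is feasible for $J(R)$. Using $h(u)\le u^2$, we obtain
$$\mathcal E_{P,k}\le(1-\varepsilon)\mathcal E_P+O\big(k\varepsilon^2\log^2(1/\varepsilon)\big),$$
which is less than $\mathcal E_P$ for small $\varepsilon$. ∎

**Proof of Example 5.4.** If $R\ll P^0$ and $I(R)=0$, there is no censoring and the hazard does not depend on $x$. Thus $(T,X)$ has a product law $F\otimes G$. A finite divergence forces $F$ to have a finite mean $c$. If $F_c$ is the exponential law with that mean and $P_X$ is the covariate law, then
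$$\mathrm{KL}(F\otimes G\|P^0)=\mathrm{KL}(F\|F_c)+\mathrm{KL}(G\|P_X)+\int\big(c\rho-1-\log(c\rho)\big)\,dG.$$
Gibbs' formula gives the stated value of $\mathcal E_{P^0}$. The maximum over $c$ exists because $\rho$ is bounded above and away from zero. A minimiser is $Q=F_c\otimes G$ with $dG\propto\rho e^{-c\rho}dP_X$.

A nontrivial linear combination of $1$, $y$ and $\log y$ has at most two positive zeros. So $1,\rho,\omega$ are linearly independent in $L^2(G)$, and there is a bounded $w$ with
$$\int w\,dG=0,\qquad\int w\rho\,dG=-1,\qquad\int w\omega\,dG=1.$$
Choose a bounded $u$ with $\int u\,dF_c=0$ and $\int tu(t)\,dF_c(t)=1$. For small $\varepsilon>0$, let $dR=(1+\varepsilon u(t)w(x))\,dQ$. This law has the same marginals as $Q$. Since $\log(dQ/dP^0)$ is $\rho(x)t$ plus a function of $t$ and a function of $x$,
$$\mathrm{KL}(R\|P^0)=\mathcal E_{P^0}-\varepsilon+O(\varepsilon^2),\qquad \mathrm{LR}_R(\omega)=-\varepsilon\int_0^\infty\Big(\int_t^\infty u\,dF_c\Big)\frac{dt}c=-\frac\varepsilon c.$$
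Fix $\varepsilon$ with $\mathrm{KL}(R\|P^0)<\mathcal E_{P^0}$. Under $R$, the test accepts with probability tending to one. By Lemma B.3, its exponent at $P^\mu$ is at most $\mathrm{KL}(R\|P^\mu)=\mathrm{KL}(R\|P^0)+\mu c$.

It remains to show that $\liminf_{\mu\downarrow0}\mathcal E_{P^\mu}\ge\mathcal E_{P^0}$. Along any sequence $\mu\downarrow0$ on which $\mathcal E_{P^\mu}$ has a finite limit, take minimisers $Q^\mu$ with $D(Q^\mu)=0$. They are tight, because $P^\mu\to P^0$ and
$$Q^\mu(B)\log(1/P^\mu(B))\le\mathcal E_{P^\mu}+\log2$$
for every event $B$. Any limit point $Q^0$ has $\mathrm{KL}(Q^0\|P^0)\le\lim\mathcal E_{P^\mu}$ by lower semicontinuity. Hence $Q^0\in\mathcal P$, and Lemma B.1 gives $D(Q^0)=0$. Thus $\mathcal E_{P^0}\le\lim\mathcal E_{P^\mu}$. ∎

### C.4 Proofs of Section 6

**Proof of Proposition 6.1.** Take $x_0\ne x_1$ and $c_n=n^{-3/4}$. Let $X=x_1$ with probability $n^{-1/2}$, and $X=x_0$ otherwise. Let $C$ be uniform on $(c_n,2c_n)$ when $X=x_1$, and uniform on $(1,2)$ when $X=x_0$. Let $Z$ be uniform on $(0,1)$ and independent of $(C,X)$.

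The expected number of failures in group $x_1$ is at most $2n^{-1/4}$. So, with probability tending to one, this group is nonempty and has no failures. The number $N$ of failures before $c_n$ tends to infinity in probability.

On the former event, $\xi_{ni}=\Delta_iq_iv(T_i)$, where $v(t)=\phi(t,x_0)-\phi(t,x_1)$ and $q_i$ is the fraction of the risk set in group $x_1$. We have $q_i>0$ for $T_i<c_n$, and $q_i=0$ for $T_i>2c_n$. Assumption 2.1 gives $v(0)\ne0$. By continuity, for large $n$ all nonzero $\xi_{ni}$ have positive pairwise inner products.

Therefore $\Psi_n^W\ge\Psi_n$ only if all their signs agree, and $p_n\le2^{1-N}$. By Markov's inequality, the conditional acceptance probability is at most $M_np_n/k_n$, which tends to zero in probability. ∎

**Proof of Theorem 6.2.** *Part 1.* We show that $\mathbb P_Q(n\Phi_n>s)\le5e^{-s}$ for $s\ge0$. Let $\mathcal H_m$ be the span of the first $m$ vectors of an orthonormal basis. By continuity of $\ell_n$, the event in question is the increasing union of
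$$A_m=\big\{n\ell_n(\omega)>s+2\sqrt{n\kappa}\,\|\omega\|\text{ for some }\omega\in\mathcal H_m\big\}.$$
Fix $m$. For $j\ge1$, let $\pi_j$ be the centred Gaussian law on $\mathcal H_m$ whose covariance is $j/(n\kappa)$ times the identity. Put $U_j=\int e^{n\ell_n}\,d\pi_j$. By Lemma B.4 and Tonelli's theorem, $\mathbb E_QU_j=1$.

Fix the data and $\omega\in\mathcal H_m$, and draw $g\sim\pi_j$. Each $g(t,x)$ is centred Gaussian with variance at most $j/n$. With probability weights $w_{il}\propto1_{\{T_l\ge T_i\}}e^{\omega(T_i,X_l)}$,
$$n\ell_n(\omega+g)-n\ell_n(\omega)=\sum_i\Delta_i\Big(g(T_i,X_i)-\log\sum_lw_{il}e^{g(T_i,X_l)}\Big).$$
By Jensen's inequality, the mean of this expression over $g$ is at least $-j/2$. The law of $\omega+g$ has divergence $n\kappa\|\omega\|^2/(2j)$ from $\pi_j$. Gibbs' formula therefore gives, for all $\omega\in\mathcal H_m$ and all $j$,
$$\log U_j\ge n\ell_n(\omega)-\frac j2-\frac{n\kappa\|\omega\|^2}{2j}.$$
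On $A_m$, take $\omega$ as in its definition, and choose $j\ge1$ with $j-1\le\sqrt{n\kappa}\|\omega\|\le j$. Then $\log U_j>s+j-2$. Markov's inequality yields
$$\mathbb P_Q(A_m)\le\sum_{j\ge1}e^{-s-j+2}=\frac{e^2}{e-1}\,e^{-s}<5e^{-s}.$$

*Part 2.* Let $(\omega_j)$ be dense in $\mathcal H$, and put $g_j(R)=\ell_R(\omega_j)-r$. For each $m$ and all large $n$, acceptance implies $\max_{j\le m}g_j(\widehat R_n)\le1/m$. The map $\ell_R$ is $2\sqrt\kappa$-Lipschitz on $\mathcal H$. So, by Lemma B.7(1), a law $R\in\mathcal P$ has all $g_j(R)\le0$ if and only if $I(R)\le r$. Lemmas B.1 and B.2 give $\liminf_n-\frac1n\log\beta_n(P)\ge\mathcal E_P(r)$. Part 1 and Theorem 4.1 give the reverse inequality.

*Part 3.* By Proposition 3.1, acceptance implies $\Psi_n\le c/\sqrt n$ for a constant $c$. This is eventually less than $\varepsilon\theta_n$ for every $\varepsilon>0$. Apply (8) and Proposition 4.2. ∎

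## D Proofs of auxiliary results

**Proof of Lemma B.1.** Let $\pi^{(n)}\to\pi$, with $\mathcal O$-marginals $R^{(n)}$ and $R\in\mathcal P$. By Skorokhod's representation, take $Y^{(n)}\sim\pi^{(n)}$ converging almost surely to $Y\sim\pi$.

Suppose $t_n\to t$ and $S_R(t)>0$. Since $T$ has no atoms, $1_{\{T^{(n)}\ge t_n\}}\to1_{\{T\ge t\}}$ almost surely. Bounded convergence gives
$$m_{R^{(n)}}(t_n)=\frac{\mathbb E[f(t_n,X^{(n)})1_{\{T^{(n)}\ge t_n\}}]}{\mathbb P(T^{(n)}\ge t_n)}\to m_R(t).$$
This holds for every such deterministic sequence. As $S_R(T)>0$ almost surely, it follows that $m_{R^{(n)}}(T^{(n)})\to m_R(T)$ almost surely. A second use of bounded convergence finishes the proof. ∎

**Proof of Lemma B.2.** Each $g_j$ is continuous on the compact sublevel sets of $\mathrm{KL}(\cdot\|\pi)$, which gives attainment. Let $F_m$ be the closure of $\{\max_{j\le m}g_j\le1/m\}$, and let $c'<c$. The compact sets $F_m\cap\{\mathrm{KL}(\cdot\|\pi)\le c'\}$ decrease with $m$. A point in their intersection would be absolutely continuous with respect to $\pi$, and hence would satisfy every constraint $g_j\le0$. This contradicts $c'<c$. So one of these sets is empty, and Sanov's theorem for that $F_m$ gives the bound $-c'$. ∎

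**Proof of Lemma B.3.** We may assume $c=\mathrm{KL}(\sigma\|\pi)<\infty$. Fix $\eta>0$. By the law of large numbers, the event $B_n=\{d\sigma^{\otimes n}/d\pi^{\otimes n}\le e^{n(c+\eta)}\}$ has $\sigma^{\otimes n}$-probability tending to one. Moreover, $\int f_n\,d\pi^{\otimes n}\ge e^{-n(c+\eta)}\int_{B_n}f_n\,d\sigma^{\otimes n}$. ∎

**Proof of Lemma B.4.** Write $S(t\mid x)=\mathbb P(T\ge t\mid X=x)$. Condition on the covariates and the first $j-1$ exits, the last of which occurs at time $s$ (with $s=0$ if $j=1$). The subdensity for the next exit to be a failure of subject $i$ at time $t$ is
$$a(t)e^{b(t,X_i)}\prod_{l\text{ at risk}}\frac{S(t\mid X_l)}{S(s\mid X_l)}.$$
Only $e^{b(t,X_i)}$ depends on $i$, which proves the first claim. The exponential in the second claim is the product, over failures, of the factors
$$e^{v(t,X_i)}\,\frac{\sum_{l\text{ at risk}}e^{b(t,X_l)}}{\sum_{l\text{ at risk}}e^{(b+v)(t,X_l)}}.$$
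Each has conditional mean one given the corresponding $\mathcal G_j$. ∎

**Proof of Lemma B.5.** If $\xi_R(t,1,x)=0$, the signed measure $\delta_t\otimes(\delta_x-R_t)$ has zero time marginal and zero embedding. Thus $R_t=\delta_x$. Now condition on $O_i$, with $\Delta_i=1$ and $\xi_R(O_i)=0$. Almost surely every other subject with $T_l\ge T_i$ has $X_l=X_i$, so $\xi_{ni}=0$. If $\Delta_i=0$, then $\xi_{ni}=0$ by definition. ∎

**Proof of Lemma B.6.** We first enlarge the null. Let $Z\sim F$ be independent of $(C,X)\sim G$. Allow $Z$ and $C$ to equal $\infty$, while keeping densities for their finite parts given $X$. Call the law of $(T,\Delta,X)$, restricted to $\{T<\infty\}$, an *extended null*. It is a subprobability measure on $\mathcal O$.

*Step 1: there is an extended null $Q^*$ with $\mathrm{KL}(R\|Q^*)=I(R)$.* Let $S(t\mid x)=R(T\ge t\mid X=x)$. Let $\lambda(t\mid x)$ and $\mu(t\mid x)$ be the conditional subdensities of failure and censoring, divided by $S(t\mid x)$. Set both to zero where $S(t\mid x)=0$. Put $\bar\lambda(t)=\int\lambda(t\mid x)R_t(dx)$, with value zero where $S_R(t)=0$. With $R_X$ the covariate law,
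$$d\nu_1^R=\lambda(t\mid x)S(t\mid x)\,dt\,R_X(dx),\qquad d\nu_0^R=\bar\lambda(t)S(t\mid x)\,dt\,R_X(dx).$$
Let $Q^*$ have covariate law $R_X$, failure hazard $\bar\lambda$ and censoring hazard $\mu$.

The conditional density of $(T,\Delta)$ under $R$ is $\lambda^\delta\mu^{1-\delta}\exp\{-\int_0^t(\lambda+\mu)\}$. That under $Q^*$ is obtained by replacing $\lambda$ with $\bar\lambda$. Almost surely under $R$, we have $\int_0^T\bar\lambda\le1/S_R(T)<\infty$, and $\bar\lambda(T)>0$ if $\Delta=1$. Hence $R\ll Q^*$ and
$$L:=\log\frac{dR}{dQ^*}=\Delta\log\frac{\lambda(T\mid X)}{\bar\lambda(T)}-\int_0^T\lambda(t\mid X)\,dt+\int_0^T\bar\lambda(t)\,dt.$$
The two integrals both have mean $R(\Delta=1)$, and the first term has mean $I(R)$.

*Step 2: proof of part 1.* If $I(R)=0$, Step 1 and Jensen's inequality give $R=Q^*$. So $T$ is finite almost surely, and independence forces one of $Z$ and $C$ to be finite almost surely. Condition that variable to be at most $b$. This preserves $Z\perp(C,X)$ and ensures $T\le b$. Replace an infinite value of the other variable by $b$ plus an independent exponential variable, which does not change the observation.

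The resulting law $Q_b$ belongs to $\mathcal P_0$. It satisfies $Q_b\le R/p_b$, where $p_b\to1$ is the probability of the conditioning event. Thus $dQ_b/dR$ is bounded and tends to one in $L^1(R)$ as $b\to\infty$. Since $\log(dR/dP)\in L^1(R)$, dominated convergence gives $\mathrm{KL}(Q_b\|P)\to\mathrm{KL}(R\|P)$.

*Step 3: making the constraint strict.* Under the hypotheses of part 2, we find an extended null $Q'$ and a law $R'$ with $\mathrm{KL}(R'\|Q')<r$, such that $dR'/dR$ is uniformly as close to one as desired. The latter property ensures $R'\in\mathcal P$ and $\mathrm{KL}(R'\|P)<c$. If $I(R)<r$, take $(R',Q')=(R,Q^*)$. Suppose that $I(R)=r$.

If $L$ is not $R$-almost surely constant, put $f=1_{\{L<r\}}-R(L<r)$. Then $\int fL\,dR<0$. For $dR'=(1+\varepsilon f)\,dR$ and small $\varepsilon>0$,
$$\mathrm{KL}(R'\|Q^*)=r+\varepsilon\int fL\,dR+O(\varepsilon^2)<r.$$

Otherwise $L=r$ almost surely. Then $R$ is $Q^*$ conditioned on a set $S$ with $Q^*(S)=e^{-r}\in(0,1)$. Let $\widetilde S$ be the set of $(z,(c,x))$ whose observation lies in $S$. The function $g=1_{\widetilde S}-e^{-r}$ has mean zero under $F\otimes G$ and is nonzero. So its integral over some measurable rectangle $A\times B$ is nonzero, and
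$$\int(1+s1_A)(1+t1_B)\,g\,d(F\otimes G)=a_1s+a_2t+a_3st,\qquad a_3\ne0.$$
This polynomial takes positive values arbitrarily near the origin. At such a point, let $Q'$ be the extended null generated by the normalisations of $(1+s1_A)F$ and $(1+t1_B)G$. Then $Q'(S)>e^{-r}$. Let $R'$ be $Q'$ conditioned on $S$. We have $\mathrm{KL}(R'\|Q')=-\log Q'(S)<r$, and $dR'/dR\to1$ uniformly as $(s,t)\to0$.

*Step 4: making the times finite.* Choose $t_j\uparrow\infty$ with $R'(T\ge t_j)\le2^{-j}$, and put $H(t)=\sum_{j\ge1}\min\{(t-t_j)_+,1\}$. Then $H(t)\to\infty$ and $\mathbb E_{R'}H(T)\le1$. In the construction of $Q'$, replace $Z$ by $\min\{Z,V\}$ and $C$ by $\min\{C,V'\}$. Here $V$ and $V'$ are new independent variables with survival function $e^{-\varepsilon H}$.

The resulting law $Q$ belongs to $\mathcal P_0$. The observation is unchanged if both $V$ and $V'$ exceed $T$, so $dQ\ge e^{-2\varepsilon H(t)}dQ'$. Consequently $\mathrm{KL}(R'\|Q)\le\mathrm{KL}(R'\|Q')+2\varepsilon<r$ for small $\varepsilon$. ∎

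**Proof of Lemma B.7.** *Part 1.* If $\nu^R=0$, both sides vanish. Otherwise let $\mathcal S$ be the closed convex set of nonnegative measures with time marginal $\nu^R$. For $v\in\mathcal H$, define
$$V(v)=\inf\Big\{\mathrm{KL}(\sigma\|\nu_0^R):\sigma\in\mathcal S,\ \int\phi\,d\sigma=v\Big\}.$$
This function is convex and nonnegative, and it vanishes at $\int\phi\,d\nu_0^R$. The map $\sigma\mapsto\int\phi\,d\sigma$ is continuous into $\mathcal H$, and the divergence has compact sublevel sets in $\mathcal S$. Hence $V$ has compact sublevel sets and is lower semicontinuous.

Disintegrating $\sigma$ over time and applying Gibbs' formula, the convex conjugate of $V$ is
$$V^*(\omega)=\sup_{\sigma\in\mathcal S}\Big\{\int\omega\,d\sigma-\mathrm{KL}(\sigma\|\nu_0^R)\Big\}=\int\log\Big(\int e^{\omega(t,x)}R_t(dx)\Big)\nu^R(dt).$$
The Fenchel–Moreau theorem gives $V(\int\phi\,d\nu_1^R)=\sup_{\omega\in\mathcal H}\ell_R(\omega)$. By Assumption 2.1, $\nu_1^R$ is the only member of $\mathcal S$ with its embedding. The left side is therefore $I(R)$.

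*Part 2.* For $g\in L^2(\nu_0^Q)$, write $\bar g(t)=\int g(t,x)Q_t(dx)$. Then $\sigma_Q^2(g)=\int(g-\bar g)^2\,d\nu_0^Q$. Suppose that $\bar g=0$ and that $g$ is orthogonal to $v-\bar v$ for every $v\in\mathcal H$. The signed measure $g\,d\nu_0^Q$ then has zero time marginal and zero embedding, so $g=0$. Thus $\{v-\bar v:v\in\mathcal H\}$ is dense in $\{g:\bar g=0\}$, which contains $\omega-\bar\omega$. ∎
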